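# In mean-field pairwise models, Zipf's law at fixed firing rate is possible, but not with a bounded number of cell types

Claude

*Autonomous unpublished manuscript*

## Abstract

Zipf's law in neural activity can be produced by fluctuations in the population firing rate. We ask whether it can survive when that rate is held fixed. We study pairwise maximum entropy models of $n$ neurons, with bounded fields and couplings of order $1/n$, and allow arbitrary fine tuning. If the number of cell types is bounded, the answer is no: the rank–frequency plot follows no power law, with any exponent, over any range of log probabilities of length proportional to $n$. In these models the firing rate also explains all but $o(n^2)$ of the variance of the log probability, provided its limiting distribution has no atoms. The reason is that, at all but finitely many rates, coexisting phases must have the same histogram of firing probabilities. With $O(\log n)$ cell types the answer is yes. We construct a tuned model, with couplings of rank at most four, that obeys Zipf's law to within a constant factor over an exponentially large range of ranks, at every firing rate in an interval.

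## 1 Introduction

A population of neurons produces a few activity patterns often, and a great many patterns rarely. In several recordings the balance between the two follows Zipf's law,

$$\text{Probability}\propto\frac{1}{\text{Rank}}. \tag{1}$$

There are two main explanations. One is that the interactions among the neurons are tuned to a critical point [1, 2]. The other is that the data mix many settings of a latent variable [3, 4].

Aitchison, Corradi and Latham [4] pointed out that the population firing rate is such a variable, and proposed examining activity with the rate held fixed. For this they suggested the K-pairwise model [5], which combines pairwise interactions with an arbitrary distribution of the spike count. They considered Zipf's law unlikely at fixed rate. They also suggested computing the proportion of explained energy variance (PEEV) for the spike count, to find out whether a second latent variable is present.

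For typical parameters their expectation is correct, by a standard argument that we recall below. However, the criticality hypothesis holds that the parameters are not typical, and mean-field models fitted to recordings do lie close to phase transitions [6, 7]. We therefore ask whether *any* choice of parameters preserves Zipf's law at fixed firing rate.

The closest earlier results concern models in which the rate is free. Ngampruetikorn, Nemenman and Schwab [8] computed rank–frequency plots for the fully connected and rank-one Ising models, and found that Zipf's law describes them poorly even at the critical temperature. For models with several cell types and a positive definite coupling matrix, Fedele and Contucci [9, Lemma 2] state that there are finitely many equilibrium phases. Counting phases does not determine PEEV, since two phases with different entropies would already leave a variance of order $n^2$ unexplained. We need to know whether such phases can coexist over a whole interval of rates.

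Here we show that, for bounded fields and couplings of order $1/n$, the answer depends on the number of cell types. If that number is bounded, no tuning gives a power law over an extensive range, and phases with different entropies can coexist at only finitely many rates. If it grows like $\log n$, Zipf's law can hold at every rate in an interval.

## 2 Results

### 2.1 Fixing the rate typically gives a narrow distribution over energy

Let $\mathbf x\in\{0,1\}^n$ be a pattern, $K=\sum_i x_i$ its spike count, and $\kappa=K/n$ its firing rate. Define

$$W(\mathbf x)=\sum_i h_ix_i+\frac1{2n}\sum_{ij}J_{ij}x_ix_j. \tag{2}$$

The *pairwise model* is $P(\mathbf x)\propto e^{W(\mathbf x)}$. Conditioning on the rate gives the *fixed-rate model*, $P(\mathbf x|\kappa)$. Mixing these with an arbitrary distribution $P(\kappa)$ gives the *K-pairwise model*.

For any of these distributions, the energy $\mathcal E$ of a pattern is minus its log probability, and the rank $r(\mathcal E)$ is the number of patterns with energy at most $\mathcal E$. Zipf's law says that $\log r(\mathcal E)-\mathcal E$ is constant. For the K-pairwise model,

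$$\text{PEEV}=1-\frac{\mathrm E_\kappa\big[\mathrm{Var}[\mathcal E|\kappa]\big]}{\mathrm{Var}[\mathcal E]}. \tag{3}$$

We call a model *$B$-bounded* if all $|h_i|$ and $|J_{ij}|$ are at most $B$. It has *$k$ types* if the neurons fall into at most $k$ groups, with $h_i$ and $J_{ij}$ depending only on the groups of $i$ and $j$. The parameters and group sizes may depend on $n$ in any way.

To see why tuning is needed, replace $W$ by $\beta W$. The derivative of $\mathrm E[W|\kappa]$ with respect to $\beta$ is $\mathrm{Var}[W|\kappa]$. Since $|W|=O(n)$, this variance is $O(n)$ on average over $\beta\in[1/2,2]$, whereas a broad, Zipfian distribution over energy has variance of order $n^2$ [4]. The argument says nothing about special parameter values, to which we now turn.

### 2.2 With a bounded number of types, no tuning gives a power law

A power law, probability $\propto\text{rank}^{-1/\beta}$, means that $\log r(\mathcal E)-\beta\mathcal E$ is constant. Our first result excludes this for every exponent, even among very unlikely patterns.

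**Theorem 1.** *Fix $k$, $B$, $\beta>0$ and $\delta>0$. There is an $\eta>0$ such that the following holds for all large $n$. Take any $B$-bounded fixed-rate model with $k$ types, at any rate, and any interval of length $\delta n$ that starts at or above its lowest energy. Then $\log r(\mathcal E)-\beta\mathcal E$ varies by at least $\eta n$ over that interval. The same holds for the pairwise model with the rate left free.*

The idea is as follows. Let $\alpha_a$ be the fraction of neurons of type $a$, and $p_a$ the fraction of those that fire. Write $m_a=\alpha_ap_a$. Then $W=nU(\mathbf m)$ for a quadratic polynomial $U$, and the entropy per neuron is

$$S(\mathbf m)=\sum_a\alpha_a\big[-p_a\log p_a-(1-p_a)\log(1-p_a)\big]. \tag{4}$$

A straight segment in the Zipf plot requires a curve of solutions to

$$y_a\equiv\log\frac{p_a}{1-p_a}=\beta\,\frac{\partial U}{\partial m_a}+\lambda, \tag{5}$$

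where $\lambda$ is the Lagrange multiplier that fixes the rate.

The left side of Eq. (5) is a logarithm, while the right side is a polynomial plus one unknown function. A theorem of Ax [10] severely restricts such identities. It implies that any linear relation among the $p_a$ that holds along the curve must persist when all the $y_a$ are shifted by a common amount. But a common shift changes the firing rate, so the rate cannot be constant along the curve (Methods, Secs. M2–M4).

### 2.3 With a bounded number of types, the rate explains the energy variance

Consider a sequence of models in which $U$ and the $\alpha_a$ converge. A *phase at rate $\kappa$* is a maximizer of the limiting function $S+U$ subject to $\sum_am_a=\kappa$. Its *histogram* is the distribution of firing probabilities across neurons, $\sum_a\alpha_a\delta_{p_a}$.

Distinct phases can coexist over an interval of rates. For example, take two types of equal size that inhibit each other, with $U=-Jm_1m_2$. When $J\kappa(1-\kappa)>2$ the symmetric state is unstable, and the phases come in mirror-image pairs. Mirror images have the same histogram. Our second result is that this feature of the example is forced, whether or not the model has any symmetry.

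**Theorem 2.**

*(a) For finitely many types and any limiting $U$ and $\alpha_a$, there is a finite set of rates outside which all phases at a given rate have the same histogram, and hence the same entropy.*

*(b) Take any sequence of $B$-bounded K-pairwise models with $k$ types, where $B$ and $k$ are fixed. Suppose the distribution of $\kappa$ converges weakly to a distribution with no atoms. Then*

$$\mathrm E_\kappa\big[\mathrm{Var}[\mathcal E|\kappa]\big]=o(n^2).$$

*In particular, if $\mathrm{Var}[\mathcal E]$ is of order $n^2$, then $\mathrm{PEEV}\to1$.*

Two phases that coexist over an interval have the same free energy there, and so the same multiplier $\lambda$. They can therefore be treated as a single solution of Eq. (5) with twice as many types. Equality of their rates is a linear relation, so it persists under a common shift of the $y_a$. The response of the rate to such a shift determines the histogram (Methods, Sec. M5).

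The proofs of Theorems 1 and 2 use only that $U$ is a polynomial with bounded degree and coefficients. Both theorems therefore extend to mean-field interactions of any fixed order.

### 2.4 Logarithmically many types can give Zipf's law at fixed rate

Both conclusions fail if the number of types grows, even quite slowly.

**Theorem 3.** *There are a constant $B$, an interval of rates $I$, a constant $b>0$, and a sequence of $B$-bounded pairwise models with $n\to\infty$, $O(\log n)$ types and $\operatorname{rank}J\le4$, with the following properties.*

*(a) Fix $\epsilon\in(0,1)$. For all large $n$ and every attainable $\kappa\in I$, there is an $\mathcal E_0$ such that the fixed-rate model satisfies*

$$\frac{c_\epsilon}{n}\le r(\mathcal E)\,e^{-\mathcal E}\le\frac{C_\epsilon}{n}\qquad\text{whenever }|\mathcal E-\mathcal E_0|\le(1-\epsilon)bn. \tag{6}$$

*The positive constants $c_\epsilon$ and $C_\epsilon$ do not depend on $n$ or $\kappa$. The energies outside this range have total probability $O(\sqrt\epsilon)+o(1)$. The same statements hold with the rate left free.*

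*(b) For the associated K-pairwise models, PEEV is bounded away from 1, uniformly over all $P(\kappa)$ supported on $I$.*

Since $e^{-\mathcal E}$ is a probability, Eq. (6) says that rank times probability is constant up to a bounded factor. Dividing $h$ and $J$ by $\beta$ leaves the ranks unchanged, so it gives a power law with exponent $1/\beta$. Adding a constant to all the $J_{ij}$ leaves $P(\mathbf x|\kappa)$ unchanged, so the fixed-rate models can also be made purely excitatory, with $\operatorname{rank}J\le5$.

The construction starts from a ring attractor [11], in which a bump of activity can sit at any angle $\theta$. As noted in [4], a symmetric ring of place fields does not give Zipf's law, because its entropy does not depend on $\theta$. Breaking the symmetry normally pins the bump, although heterogeneous networks can be trained to approximate a continuum of states [12].

We break the symmetry without pinning the bump. We add four classes of neurons with slightly uneven distributions of preferred angle, which gives four adjustable numbers. Two linear conditions keep every point of the ring at exactly the same free energy. The other two let us choose, independently, how the firing rate and the energy vary around it. Replacing the continuum of preferred angles by $L$ values costs an error exponentially small in $L$, so $L$ of order $\log n$ is enough.

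Finally, we combine two rings. Around the first the energy varies and the rate is constant, and around the second the reverse is true. Fixing the rate constrains the second ring but leaves the first free, and the first produces Zipf's law (Methods, Secs. M6 and M7).

## 3 Discussion

We have shown that fixing the firing rate is a stronger test than the argument for typical parameters suggests. If Zipf's law persists at fixed rate over an extensive range of energies, then no mean-field model with bounded parameters and a bounded number of cell types accounts for it. This remains true at critical points, and with interactions of any fixed order.

Such an observation would not rule out pairwise interactions, however. The models of Theorem 3 obey Zipf's law with no fluctuating input. They do contain a second latent variable, as [4] anticipated for models whose PEEV stays below 1. That variable is the position of a bump, and it is generated by the couplings.

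Our results have three limitations. First, Theorems 1 and 2 are asymptotic, and do not cover spin-glass scaling, strong sparse couplings, or fits in which each neuron is its own type. Second, the models of Theorem 3 are finely tuned, and we do not propose them as a description of any circuit. Third, we have shown that the number of types must diverge and that $O(\log n)$ suffice, but we have not determined the smallest possible growth rate.

# Methods

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. We write $f\asymp g$ for $cg\le f\le Cg$.

## M1 Results taken from the literature

**Ax's theorem** [10, Theorem 3]. Let $\tau_1,\dots,\tau_\ell$, with $\ell\ge1$, be analytic functions of one variable. Suppose no nontrivial rational linear combination of them is constant. Then the field $\mathbb C(\tau_1,\dots,\tau_\ell,e^{\tau_1},\dots,e^{\tau_\ell})$ has transcendence degree at least $\ell+1$ over $\mathbb C$.

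**O-minimality.** A set is *definable* if it is described by a first-order formula built from real constants, $+$, $\times$, $<$ and $\exp$. A function is definable if its graph is. We use three facts.

1. A definable subset of $\mathbb R$ is a finite union of points and intervals [13].
2. A definable family of nonempty sets has a definable selection [14, Ch. 6].
3. A definable function on an interval is analytic outside a finite set [15].

The pairing of Ax's theorem with o-minimality is borrowed from Diophantine geometry; see, for example, [16].

**The trapezoidal rule** [17]. If a periodic function is analytic and bounded in a strip about the real axis, its average over $L$ equally spaced points differs from its mean by at most $Ce^{-cL}$. The constants depend only on the strip and the bound.

## M2 Linear relations persist under a common shift

**Lemma 1.** *Let $\mathbf y(t)\in\mathbb R^d$ be a nonconstant analytic curve on an interval, and let $p_a=1/(1+e^{-y_a})$. Suppose that*

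$$y_a=g_a(\mathbf p)+\lambda(t),\qquad a=1,\dots,d,$$

*for polynomials $g_a$ and a scalar function $\lambda$. Then $\lambda$ is not constant. Moreover, if $\sum_ab_ap_a(t)$ is constant for some real numbers $b_a$, then the signed measure $\sum_ab_a\delta_{y_a(t)}$ is zero for every $t$.*

*Proof.* Fix $t_0$. Among the subspaces of $\mathbb R^d$ spanned by integer vectors, let $\Lambda$ be the smallest that contains $\mathbf y(t)-\mathbf y(t_0)$ for all $t$. Its dimension $\ell$ is at least 1. Let $V$ be an integer matrix whose columns form a basis of $\Lambda$, and write

$$\mathbf y(t)=\mathbf y(t_0)+V\boldsymbol\tau(t).$$

The $\tau_j$ are analytic and vanish at $t_0$. By the minimality of $\Lambda$, no nontrivial rational combination of them is constant.

Let $z_j=e^{\tau_j}$. Each $e^{y_a}$ is a positive constant times a Laurent monomial in $\mathbf z$, so each $p_a$ is a rational function of $\mathbf z$. By hypothesis, each $y_a$ then lies in $\mathbb C(\mathbf z,\lambda)$. So does each $\tau_j$, because $V$ has full column rank.

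By Ax's theorem, $\mathbb C(\mathbf z,\lambda)$ has transcendence degree at least $\ell+1$. It has $\ell+1$ generators, so $z_1,\dots,z_\ell,\lambda$ are algebraically independent. In particular, $\lambda$ is not constant.

Next we show that $\mathbf 1=(1,\dots,1)$ lies in $\Lambda$. If it did not, there would be a vector $\mathbf v$ orthogonal to $\Lambda$ with $\mathbf v\cdot\mathbf 1\neq0$. Then $\mathbf v\cdot\mathbf y$ would be constant, and

$$\lambda=\frac{\mathbf v\cdot\mathbf y-\mathbf v\cdot\mathbf g(\mathbf p)}{\mathbf v\cdot\mathbf 1}$$

would lie in $\mathbb C(\mathbf z)$, contradicting algebraic independence. Thus $\mathbf 1=V\mathbf u$ for some real vector $\mathbf u$.

The relation $\sum_ab_ap_a=\text{const}$ is a rational relation among the $z_j$. They are algebraically independent, so it holds identically in $\mathbf z$. Substituting $z_j=e^{\tau_j(t)+su_j}$ gives

$$\sum_a\frac{b_a\,e^{y_a(t)}}{e^{y_a(t)}+e^{-s}}=\text{const}\qquad\text{for all real }s.$$

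As a rational function of $e^{-s}$, the left side can therefore have no poles. Hence the $b_a$ sum to zero over each set of indices that share a value of $y_a(t)$. ∎

## M3 Counting patterns

Take a sequence of $B$-bounded models with $k$ types, at rates $\kappa_n$. After passing to a subsequence, the type fractions converge to numbers $\alpha_a$, the polynomials $U_n$ converge to $U$, and $\kappa_n\to\kappa$. Let

$$\Omega=\Big\{\mathbf m:0\le m_a\le\alpha_a,\ \sum_am_a=\kappa\Big\}.$$

When the rate is free, omit the last condition. A type with $\alpha_a=0$ has $m_a=0$ and contributes no entropy, so we drop it from the limiting problem.

We use three elementary facts. At each $n$ there are at most $(n+1)^k$ attainable vectors $\mathbf m$. If attainable vectors $\mathbf m_n$ converge to $\mathbf m$, then $\mathbf m\in\Omega$, and by Stirling's formula the number of patterns with vector $\mathbf m_n$ is $e^{nS(\mathbf m)+o(n)}$. Conversely, every $\mathbf m\in\Omega$ is such a limit: round to integer counts, then add or remove $o(n)$ spikes.

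It follows that the distance from $\mathbf m(\mathbf x)$ to the set of maximizers of $S+U$ on $\Omega$ tends to zero in probability.

## M4 Proof of Theorem 1

Suppose the theorem is false. Then there is a sequence of models along which $\log r-\beta\mathcal E$ varies by $o(n)$ over an interval of length $\delta n$. Pass to a subsequence as in Sec. M3.

Let $Z_n$ be the normalizing constant, and write $\mathcal E=\log Z_n-nu$. The rank $r_n(u)$ is then the number of allowed patterns with $U_n(\mathbf m)\ge u$. Our interval becomes $[u_n-\delta,u_n]$, with $u_n\le\max U_n$. The rank is constant for $u\le\min U_n$, so we must have $u_n-\delta\ge\min U_n-o(1)$. Thus $u_n$ is bounded, and we may assume that $u_n\to u_*\le\max_\Omega U$.

For $u<u_*$ define

$$R(u)=\max\{S(\mathbf m):\mathbf m\in\Omega,\ U(\mathbf m)\ge u\}.$$

By Sec. M3, for $u<u'<u_*$,

$$R(u')\le\liminf\frac{\log r_n(u)}n\le\limsup\frac{\log r_n(u)}n\le R(u).$$

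The function $R$ is monotone, so $n^{-1}\log r_n\to R$ outside a countable set. Hence $R(u)+\beta u$ is constant on a dense subset of $(u_*-\delta,u_*)$, and by monotonicity on all of it.

In particular, $R$ is strictly decreasing on this interval, so every maximizer in its definition has $U(\mathbf m)=u$. Choose a definable family of maximizers $\mathbf m(u)$. On a subinterval it is analytic, the set $A$ of types with $0<m_a<\alpha_a$ is fixed, and the other coordinates are constant. Differentiating the constraints gives

$$\sum_{a\in A}m_a'\,\partial_aU=1,\qquad\sum_{a\in A}m_a'=0.$$

So the curve is not constant, and the gradients of the two constraints in the coordinates $A$ are linearly independent. Since $\partial_aS=-y_a$, the Lagrange conditions read

$$y_a=\tilde\beta(u)\,\partial_aU+\lambda(u),\qquad a\in A.$$

Multiplying by $m_a'$ and summing gives $-R'(u)=\tilde\beta(u)$, so $\tilde\beta(u)=\beta$.

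Lemma 1 now applies to the coordinates in $A$. The sum $\sum_{a\in A}\alpha_ap_a$ is constant, so $\sum_{a\in A}\alpha_a\delta_{y_a}=0$. This is impossible, because the $\alpha_a$ are positive.

When the rate is free, there is only the first constraint, and the same argument gives $\lambda=0$. This also contradicts Lemma 1. ∎

## M5 Proof of Theorem 2

**Part (a).** Let $X$ consist of $0$, $1$, and the rates at which there are two phases with different histograms. This set is definable. Suppose it is infinite. Then it contains an interval on which there are analytic families of phases, $\mathbf m(\kappa)$ and $\tilde{\mathbf m}(\kappa)$, whose histograms differ at every $\kappa$.

For $0<\kappa<1$, every phase has $0<m_a<\alpha_a$ for all $a$. Indeed, if some $m_a$ is $0$ or $\alpha_a$, a transfer of mass $t$ between type $a$ and a suitable other type raises $S$ by at least $t\log(1/t)-O(t)$, and changes $U$ by $O(t)$. The Lagrange conditions therefore give

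$$y_a=\partial_aU(\mathbf m)+\lambda,\qquad\tilde y_a=\partial_aU(\tilde{\mathbf m})+\tilde\lambda.$$

Let $F=S+U$. Then $\partial_aF(\mathbf m)=-\lambda$ and $\sum_am_a'=1$, so $dF(\mathbf m(\kappa))/d\kappa=-\lambda$. The same holds for $\tilde{\mathbf m}$ and $\tilde\lambda$. Both families maximize $F$, so $\lambda=\tilde\lambda$.

The joined curve $(\mathbf y,\tilde{\mathbf y})$ thus satisfies the hypothesis of Lemma 1. It is not constant, since $\kappa$ varies along it. It also obeys the linear relation $\sum_a\alpha_ap_a-\sum_a\alpha_a\tilde p_a=0$. The lemma gives

$$\sum_a\alpha_a\delta_{y_a}=\sum_a\alpha_a\delta_{\tilde y_a},$$

so the histograms agree. This is a contradiction, so $X$ is finite.

**Part (b).** It suffices to prove the claim along subsequences on which the parameters and type fractions converge. Given $\kappa$, the energy is a constant minus $nU_n(\mathbf m)$. Hence

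$$v_n(\kappa)\equiv n^{-2}\,\mathrm{Var}[\mathcal E|\kappa]=\mathrm{Var}[U_n(\mathbf m)|\kappa],$$

which is uniformly bounded.

Suppose $\kappa_n\to\kappa\notin X$. All phases at rate $\kappa$ have the same $S$ and the same $S+U$, and so the same $U$. By Sec. M3, $U_n(\mathbf m)$ converges in probability to this value, so $v_n(\kappa_n)\to0$.

The limiting distribution of the rate gives $X$ probability zero. By Skorokhod's representation and bounded convergence, $\mathrm E[v_n(\kappa)]\to0$. ∎

## M6 A ring on which the rate and energy vary

**Lemma 2.** *There are an integer $Q$ and constants $L_0,\mu_0>0$ with the following property. Let $|\mu|,|\omega|\le\mu_0$. For each large integer $M$, put $L=\lceil L_0\log M\rceil$ and $N=QLM$. Then there is a pairwise model on $N$ neurons, with $QL$ types, uniformly bounded parameters and $\operatorname{rank}J\le2$, and a random angle $\theta$ jointly distributed with $\mathbf x$, such that*

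$$K=N(\kappa_0+\mu\cos\theta)+\sqrt N\,\xi,\qquad W=N(W_0+\omega\cos\theta)+\sqrt N\,\xi'.$$

*Here $\kappa_0$ and $W_0$ are constants, the density of $\theta$ lies between $c$ and $C$, and $\mathrm E[\xi^4+\xi'^4\,|\,\theta]\le C$.*

*Proof.* Let $\sigma(y)=\log(1+e^y)$, and let $\langle\cdot\rangle$ denote the average over a uniform angle $\gamma$.

*Step 1: a symmetric ring.* For $\rho\ge0$, let $G_\infty(\rho)=\langle\sigma(\rho\cos\gamma)\rangle-\rho^2/32$. Then

$$\frac{G_\infty'(\rho)}\rho=\frac{\langle\cos\gamma\,\tanh(\tfrac12\rho\cos\gamma)\rangle}{2\rho}-\frac1{16}.$$

This has negative derivative for $\rho>0$, and falls from $1/16$ to $-1/16$. So $G_\infty$ has a unique maximizer $\rho_\infty>0$, and $G_\infty''(\rho_\infty)<0$.

*Step 2: four extra classes.* Define

$$f(h,A)=\langle\sigma(h+A\cos\gamma)\cos\gamma\rangle=\tfrac12A\sigma'(h)+\tfrac1{16}A^3\sigma'''(h)+O(A^5).$$

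We claim that the four functions

$$f,\qquad A\,\partial_Af,\qquad\partial_hf,\qquad h\,\partial_hf \tag{7}$$

are linearly independent on $\mathbb R\times(0,\infty)$. Suppose that

$$a_1f+a_2(A\partial_Af-f)+(a_3+a_4h)\partial_hf=0.$$

Since $\sigma''/\sigma'=-\tanh(h/2)$, the terms of order $A$ give $a_1=(a_3+a_4h)\tanh(h/2)$ for all $h$. This forces $a_1=a_3=a_4=0$. The terms of order $A^3$ then give $a_2=0$.

We can therefore choose four points $(h_q,A_q\rho_\infty)$, $q=1,\dots,4$, at which the $4\times4$ matrix of values of (7) is invertible. For $q=5,\dots,Q$, set $(h_q,A_q)=(0,1)$. Let

$$G_0(\rho)=\frac1Q\sum_q\langle\sigma(h_q+A_q\rho\cos\gamma)\rangle-\frac{\rho^2}{32}.$$

The difference $G_0-G_\infty$ is $O((1+\rho)/Q)$, and its first two derivatives are $O(1/Q)$. So for large $Q$, $G_0$ has a unique, nondegenerate maximizer $\rho_*$ close to $\rho_\infty$, and the matrix is still invertible at the points $(h_q,A_q\rho_*)$. Fix such a $Q$, and put $G_*=G_0(\rho_*)$. Then $G_*-G_0(\rho)\asymp(\rho-\rho_*)^2$ for all $\rho\ge0$.

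*Step 3: breaking the symmetry.* A neuron of class $q$ with preferred angle $\gamma$ has field $h=h_q$ and weight vector $\mathbf w=A_q(\cos\gamma,\sin\gamma)$. Give class $q$ preferred angles with density proportional to $1+c_q\cos\gamma$, where $c_q=0$ for $q>4$. Write $[\cdot]$ for the average over classes and angles.

For any function $\Phi$,

$$\big\langle\Phi(\cos(\theta-\gamma))(1+c_q\cos\gamma)\big\rangle=\langle\Phi(\cos\gamma)\rangle+c_q\cos\theta\,\langle\Phi(\cos\gamma)\cos\gamma\rangle. \tag{8}$$

Thus, for $\boldsymbol\phi=\rho(\cos\theta,\sin\theta)$,

$$G(\boldsymbol\phi)\equiv[\sigma(h+\mathbf w\cdot\boldsymbol\phi)]-\frac{\rho^2}{32}=G_0(\rho)+D(\rho)\cos\theta,\qquad D(\rho)=\frac1Q\sum_qc_qf(h_q,A_q\rho).$$

Choose $c_1,\dots,c_4$ to solve

$$\frac1Q\sum_{q=1}^4c_q\,\big(f,\ A\partial_Af,\ \partial_hf,\ h\partial_hf\big)\Big|_{(h_q,A_q\rho_*)}=(0,0,\mu,\omega). \tag{9}$$

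The solution is $O(\mu_0)$. The first two equations say that $D(\rho_*)=D'(\rho_*)=0$. Since $|D''|\le C\mu_0$ everywhere, $|D(\rho)|\le C\mu_0(\rho-\rho_*)^2$. For small $\mu_0$ we therefore have $|c_q|\le1/2$ and

$$G_*-G(\boldsymbol\phi)\asymp(\rho-\rho_*)^2. \tag{10}$$

On the circle $\rho=\rho_*$, write $p=\sigma'(h+\mathbf w\cdot\boldsymbol\phi)$. Then

$$[p]=\kappa_0+\mu\cos\theta,\qquad[hp]=\text{const}+\omega\cos\theta,\qquad[\mathbf wp]=\boldsymbol\phi/16. \tag{11}$$

The first two identities follow from Eq. (8) and the last two equations of (9). The third says that $\nabla G=0$, which follows from Eq. (10).

*Step 4: finitely many types.* Give class $q$ the $L$ preferred angles that solve $\gamma+c_q\sin\gamma=2\pi j/L$, for $j=1,\dots,L$, with $M$ neurons at each angle. Set $J_{ij}=16\,\mathbf w_i\cdot\mathbf w_j$, so that

$$\frac WN=\frac1N\sum_ih_ix_i+8\,\Big|\frac1N\sum_i\mathbf w_ix_i\Big|^2. \tag{12}$$

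Let $G_N(\boldsymbol\phi)=N^{-1}\sum_i\sigma(h_i+\mathbf w_i\cdot\boldsymbol\phi)-\rho^2/32$. Because $\sigma$ grows only linearly, there is a constant $\rho_1>\rho_*+1$, independent of $L$, such that $G_N\le G_*-c(\rho-\rho_*)^2$ for $\rho>\rho_1$.

An average over the $N$ neurons is the trapezoidal rule for $[\cdot]$ in the variable $\gamma+c_q\sin\gamma$. For $\rho\le\rho_1$, the integrands in $G$ and in Eq. (11) are periodic in this variable, and are analytic and bounded in a fixed strip. So if $L_0$ is large enough, each of these averages is within $1/N$ of its continuum value.

*Step 5: the angle.* We use the Hubbard–Stratonovich transformation, as in [9]. Given $\mathbf x$, draw $\boldsymbol\phi\in\mathbb R^2$ from a Gaussian with mean $(16/N)\sum_i\mathbf w_ix_i$ and variance $16/N$ in each coordinate. The joint density is proportional to

$$\exp\Big(\sum_i(h_i+\mathbf w_i\cdot\boldsymbol\phi)x_i-\frac{N|\boldsymbol\phi|^2}{32}\Big).$$

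Given $\boldsymbol\phi$, the neurons are therefore independent, with firing probabilities $\sigma'(h_i+\mathbf w_i\cdot\boldsymbol\phi)$. The density of $\boldsymbol\phi$ is proportional to $e^{NG_N}$.

By Eq. (10) and Step 4, $e^{N(G_N-G_*)}$ is at most $Ce^{-cN(\rho-\rho_*)^2}$ everywhere, and at least $ce^{-CN(\rho-\rho_*)^2}$ for $\rho\le\rho_1$. Integrating in polar coordinates shows that the density of $\theta$ lies between $c$ and $C$, and that $\mathrm E[(\rho-\rho_*)^4|\theta]\le C/N^2$.

Given $\boldsymbol\phi$, the averages of $x_i$, $h_ix_i$ and $\mathbf w_ix_i$ over neurons have fourth central moments $O(N^{-2})$. Their conditional means are Lipschitz in $\boldsymbol\phi$, and at $\rho=\rho_*$ they are within $1/N$ of the values in Eq. (11). Given $\theta$, each average is thus within $O(N^{-1/2})$ of its value in Eq. (11), in the $L^4$ norm.

This proves the claim for $K$. It also proves the claim for $W$, because Eq. (12) is a Lipschitz function of these bounded averages, and the length of $\boldsymbol\phi/16$ is constant on the circle. ∎

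## M7 Proof of Theorem 3

Take $n=4N$ neurons in four groups of size $N$, with no couplings between groups.

- The first group is the model of Lemma 2 with $(\mu,\omega)=(0,\mu_0)$. Call its angle $\theta_1$.
- The second is the model of Lemma 2 with $(\mu,\omega)=(\mu_0,0)$. Call its angle $\theta_2$.
- The last two consist of uncoupled neurons with fields $0$ and $1$. Their spike counts, $X_0$ and $X_1$, are binomial.

Normalizing by $n$ rather than $N$ multiplies the couplings by 4. The model is therefore bounded, has $2QL+2=O(\log n)$ types, and has $\operatorname{rank}J\le4$. Its total spike count and log weight satisfy

$$K=\bar K+N\mu_0\cos\theta_2+\sqrt N\xi+(X_0+X_1-\mathrm E[X_0+X_1]),$$

$$W=\bar W+N\mu_0\cos\theta_1+\sqrt N\xi'+(X_1-\mathrm E[X_1]).$$

Here $\bar K/n$ and $\bar W/n$ are constants, the two angles are independent, and $\mathrm E[\xi^4+\xi'^4|\theta_1,\theta_2]\le C$. Let $I$ be the interval $|\kappa-\bar K/n|\le\mu_0/8$, and let $b=\mu_0/4$.

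**Local probabilities.** Take an integer $j=\bar K+N\mu_0u$ with $|u|\le1/2$, and a real number $t=\bar W+N\mu_0v$ with $|v|\le1-\epsilon/2$. Define the events $\mathcal A=\{K=j\}$ and $\mathcal B=\{t\le W<t+1\}$, and put

$$\Delta=\sqrt N\mu_0(u-\cos\theta_2)-\xi,\qquad\Delta'=\sqrt N\mu_0(v-\cos\theta_1)-\xi'.$$

Condition on both rings and their angles. Then $\mathcal A$ requires $X_0+X_1$ to exceed its mean by $\sqrt N\Delta$. The event $\mathcal B$ requires $X_1$ to equal one particular integer, which exceeds its mean by $\sqrt N\Delta'+O(1)$. Together they determine both counts. The Gaussian bounds on binomial probabilities show that the conditional probabilities of $\mathcal A$, $\mathcal B$ and $\mathcal A\cap\mathcal B$ are at most

$$\frac C{\sqrt N(1+\Delta^2)},\qquad\frac C{\sqrt N(1+\Delta'^2)},\qquad\frac C{N(1+\Delta^2)(1+\Delta'^2)}, \tag{13}$$

respectively. Each has a lower bound of the same order when the quantities $\Delta$ and $\Delta'$ that appear in it are bounded.

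To average the upper bounds, use

$$\frac1{1+(s-\xi)^2}\le\frac{2(1+\xi^2)}{1+s^2},\qquad\int_0^{2\pi}\frac{d\theta}{1+N\mu_0^2(v-\cos\theta)^2}\le\frac{C_\epsilon}{\sqrt N},$$

together with the moment bound and the upper bounds on the densities of the angles. The same integral estimate holds with $u$ in place of $v$.

For the lower bounds, note that the independent events $|u-\cos\theta_2|\le N^{-1/2}$ and $|v-\cos\theta_1|\le N^{-1/2}$ each have probability at least $c/\sqrt N$. Given the angles, $|\xi|$ and $|\xi'|$ are both below a fixed constant with probability at least $1/2$. We conclude that

$$P(\mathcal A)\asymp\frac1N,\qquad P(\mathcal B)\asymp\frac1N,\qquad P(\mathcal A\cap\mathcal B)\asymp\frac1{N^2}. \tag{14}$$

The constants in the first estimate do not depend on $\epsilon$.

**Ranks.** In the fixed-rate model, $\mathcal E=\log Z_\kappa-W$, where $Z_\kappa$ is the normalizing constant. Put $\mathcal E_0=\log Z_\kappa-\bar W$. By Eq. (14), every window $(\mathcal E-1,\mathcal E]$ with $|\mathcal E-\mathcal E_0|\le(1-\epsilon/2)bn$ has probability of order $1/n$.

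We now use the identity between rank and the smoothed energy distribution [4, Eq. 8],

$$r(\mathcal E)\,e^{-\mathcal E}=\sum_{\mathbf x:\,\mathcal E(\mathbf x)\le\mathcal E}P(\mathbf x|\kappa)\,e^{\mathcal E(\mathbf x)-\mathcal E}.$$

Let $|\mathcal E-\mathcal E_0|\le(1-\epsilon)bn$. The window just below $\mathcal E$ contributes at least $c_\epsilon/n$. Summing over successive windows, whose weights decay geometrically, gives at most $C_\epsilon/n+e^{1-\epsilon bn/2}$. This proves Eq. (6). With the rate free, use $P(\mathcal B)$ in place of $P(\mathcal B|\mathcal A)$.

**Probability outside the range.** If $|W-\bar W|>(1-\epsilon)bn$, then either $|\cos\theta_1|>1-2\epsilon$, or $W$ differs from $\bar W+N\mu_0\cos\theta_1$ by more than $\epsilon bn$.

The first event confines $\theta_1$ to a set of measure $O(\sqrt\epsilon)$. Averaging the first bound in (13) over that set shows that its intersection with $\mathcal A$ has probability $O(\sqrt\epsilon/N)$. By the fourth moment bound, the second event has probability $O(\epsilon^{-4}N^{-2})$. Dividing by $P(\mathcal A)$ gives $O(\sqrt\epsilon)+o(1)$. With the rate free, the same bound holds without conditioning. This completes part (a).

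**PEEV.** The lower bound on the windows gives $\mathrm{Var}[\mathcal E|\kappa]\ge cn^2$ for every attainable $\kappa\in I$. In the K-pairwise model, the energy is $-\log P(\kappa)-\log P(\mathbf x|\kappa)$. The second term lies between $0$ and $Cn$. The first has second moment $O(n)$, since $\kappa$ takes at most $n+1$ values and $p\log^2p$ is bounded on $(0,1]$. So $\mathrm{Var}[\mathcal E]\le Cn^2$, and Eq. (3) gives $\mathrm{PEEV}\le1-c/C$. ∎
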